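# Top-$k$ Contextual Bandits with Censored Feedback: Minimax Regret and the Limits of Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We study realizable contextual bandits in which the learner displays $k$ of $A$ arms and sees the rewards of a random subset of them. Sen et al. (2021) proved regret $O(k\sqrt{c^{-1}(A-k+1)T\log(|\mathcal F|T)})$ using a least-squares oracle, when each displayed arm is observed with known probability at least $c$. We determine what is achievable with and without that oracle. Let $J$ be the random set of observed positions and $m=\min\{k,A-k\}$. For every law of $J$, the minimax regret has order
$$\sqrt{\frac{k(A-k)\,T\log|\mathcal F|}{\mathbb E\min\{|J|,A/m\}}},$$
capped at $mT$, provided $|\mathcal F|\ge(10A/m)^2$. One algorithm attains this rate without knowing the law, and it also adapts to an unknown $c$ under arm-dependent censoring. A least-squares oracle cannot attain the rate: even with superpolynomially many calls, the best possible denominator is $\mathbb P(J\neq\emptyset)$, up to a factor $\log T$. A thresholded regression procedure overcomes this barrier with polylogarithmically many empirical risk minimizations.

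## 1 Introduction

In a *contextual bandit*, a learner repeatedly sees a context, acts, and receives feedback on its own action only. Consider a store that answers each query with $k$ sponsored products. The shopper may inspect all of them, the first few, or none. Her reactions to different products can be strongly correlated, so it is unclear how much a second or tenth reaction adds to the first.

Sen et al. (2021) formalized this top-$k$ problem in the *realizable* setting, where a known class $\mathcal F$ contains the mean reward function. Their algorithm combines offline least squares with Inverse Gap Weighting (IGW). If each displayed arm is observed with probability at least $c$, their Theorem 1 gives, with probability $1-\delta$,
$$R(T)=O\Big(k\sqrt{c^{-1}(A-k+1)\,T\log(|\mathcal F|T/\delta)}\Big).\tag{1}$$
For $c=1$, Qin and Zhang (2026) have since obtained $\tilde O(\sqrt{kAT\log|\mathcal F|})$ from square-loss regression.

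Two questions remain. First, (1) describes the feedback by one number, which must be known. Sen et al. leave open how regret depends on the feedback distribution. Second, both results use square-loss regression, and it is not known whether that choice costs regret.

Our **main contributions** answer both questions.

- In Section 3.3 we find the minimax regret, up to absolute constants, for every $k$, $A$ and law of the observed positions (Theorems 1 and 2). The algorithm does not know the law. Under exactly the hypotheses of (1), and without knowing $c$, its regret is $O(\sqrt{c^{-1}(A-k+m^2)T\log(2|\mathcal F|/\delta)})$, which is optimal.
- We prove that a black-box least-squares oracle gains essentially nothing from more than one observation per round (Theorem 3). Under the hypotheses of (1), the best rate with this oracle is $\sqrt{c^{-1}k(A-k)T\log|\mathcal F|}$, up to $\sqrt{\log T}$. This exceeds the minimax rate by a factor of order $\sqrt{\min\{k,A/m\}}$.
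- In Section 3.2 we introduce *gated* least squares, which comes within $O(\log^{3/2}(2k))$ of the minimax rate using polylogarithmically many offline fits. Section 4 carries the upper bounds over to arm hierarchies.

## 2 Related Work

Three lines of work bear on ours.

**General Contextual Bandits:** IGW is due to Abe and Long (1999). Foster and Rakhlin (2020) analyzed it for general classes, and Foster et al. (2020) gave its log-barrier form. Our induction over epochs adapts that of Simchi-Levi and Xu (2022). Chase et al. (2025) proved the tight lower bound for single-arm adversarial bandits with expert advice. Our Theorem 2 uses uniformly random advice, as in Kale (2014).

**Combinatorial Actions and Partial Observation:** Kale et al. (2010) obtained regret $O(\sqrt{kAT\log|\Pi|})$ against a policy class $\Pi$, and Krishnamurthy et al. (2016) gave algorithms based on a policy oracle. The closest work is Qin and Zhang (2026), whose sampling rule we use: log-barrier marginals followed by dependent rounding. They treat online and offline regression, and Yin et al. (2026) add first-order bounds. These two papers observe every selected arm, and their notion of minimax optimality allows arbitrary families of feasible subsets. Without contexts, Wen (2025) used negatively correlated sampling to reduce regret, and Zimmert et al. (2019) treated the regime $k>A/2$. Random observation has been studied without contexts (Lagrée et al., 2016) and with linear models (Liu et al., 2023).

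**Estimators and Oracles:** Estimation by pairwise tests is classical (Birgé, 1983). Our gated fit borrows from iterative hard thresholding (Blumensath and Davies, 2009). Hazan and Koren (2016) showed, in adversarial online learning, that a good hypothesis can be hidden from an optimization oracle. Theorem 3 is a result of that type for i.i.d. realizable data.

## 3 Top-$k$ Stochastic Contextual Bandits with Censored Feedback

### 3.1 The Top-$k$ Problem

Fix $1\le k<A$ and put
$$D=A-k,\qquad m=\min\{k,D\},\qquad \theta=m^2/D .$$
Then $\theta\le k$ and $mA/2\le kD\le mA$. Pairs $(x_t,r_t)\in\mathcal X\times[0,1]^A$ are i.i.d. for $t\le T$. The coordinates of $r_t$ may be arbitrarily dependent. The class $\mathcal F$ is a finite set of maps $\mathcal X\times[A]\to[0,1]$.

**Assumption 1 ($\epsilon$-Realizability).** For a known $\epsilon\geq 0$, some $f^*\in\mathcal F$ satisfies $|\mathbb E[r_t(a)\mid x_t=x]-f^*(x,a)|\le\epsilon$ for all $x,a$. The case $\epsilon=0$ is realizability.

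**Feedback Model and Regret.** After seeing $x_t$, the learner displays a list $\mathcal A_t$ of $k$ distinct arms. It observes a set $\Phi_t\subseteq\mathcal A_t$ and the rewards of the arms in it. As in Sen et al., $(\mathcal A_t,\Phi_t)$ is independent of $r_t$ given $x_t$ and the history $\mathcal H_{t-1}$. We consider two feedback models. The first is theirs, and lets censoring depend on the context, the list and the past.

**Assumption 2 (Minimum rate).** $\mathbb P(a\in\Phi_t\mid x_t,\mathcal A_t,\mathcal H_{t-1})\ge c>0$ for all $a\in\mathcal A_t$.

**Assumption 3 (Position law).** $\Phi_t$ consists of the arms in positions $J_t\subseteq[k]$, where $J_t$ is a fresh independent draw from a law $\mu$ with $\mathbb P(J\ne\emptyset)>0$.

Let $S(z)=\mathbb E_\mu\min\{|J|,z\}$, so that $S(1)=\mathbb P(J\ne\emptyset)$. Define
$$V=\frac{D+m^2}{c},\quad V_1=\frac{kD}{c}\quad\text{under Assumption 2},$$
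$$V=\frac{kD}{S(A/m)},\quad V_1=\frac{kD}{S(1)}\quad\text{under Assumption 3}.$$
The *all-or-nothing* law has $J=[k]$ with probability $c$ and $J=\emptyset$ otherwise. It satisfies both assumptions, and for it the two definitions agree up to constants.

With $\mathcal A_t^*$ a set of $k$ best arms for $f^*(x_t,\cdot)$, the regret is
$$R(T)=\sum_{t=1}^T\mathbb E\Big[\sum_{a\in\mathcal A_t^*}f^*(x_t,a)-\sum_{a\in\mathcal A_t}f^*(x_t,a)\,\Big|\,\mathcal H_{t-1}\Big]\le mT .$$

**Regression Oracles.** A *least-squares oracle* returns an exact minimizer over $\mathcal F$ of $\sum_i w_i(f(x_i,a_i)-y_i)^2$, breaking ties by a fixed order on $\mathcal F$. The learner may choose any points, any real labels and any weights $w_i\ge0$, so this includes the oracle of Sen et al. An *ERM oracle* minimizes $\sum_t\ell_t(f(x_t,\cdot))$ for losses $\ell_t$ supplied by the learner.

### 3.2 IGW with Censored Feedback

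Let $\mathcal P=\{p\in[0,1]^A:\sum_ap_a=k\}$ and $p(B)=\sum_{a\in B}p_a$. For predictions $y\in\mathbb R^A$, define
$$\mathsf{IGW}(y,\gamma)=\arg\max_{p\in\mathcal P}\Big\{\langle p,y\rangle+\gamma^{-1}\sum_a\log p_a\Big\}.$$
The solution is $p_a=1/\max\{1,\gamma(\lambda-y_a)\}$, where the normalizer $\lambda$ is found by a scalar search. Dependent rounding (Gandhi et al., 2006) turns any $p\in\mathcal P$, in $O(A)$ time, into a random $k$-set $\mathcal A$ with
$$\mathbb P(a\in\mathcal A)=p_a,\qquad\mathbb P(a,b\in\mathcal A)\le p_ap_b\quad(a\ne b).\tag{2}$$

We measure an error $u$ in two ways:
$$\|u\|_{\rm obs}^2=\sum_t\max_{a\in\Phi_t}u(x_t,a)^2,\qquad \Psi_p(u)=\int_0^\infty\min\big\{\theta,\;p(\{a:u_a^2>z\})\big\}\,dz .$$
Sums over $t$ run over the current epoch, and empty maxima are zero. The first quantity is what the data control. The second, defined for $u\in\mathbb R^A$, is what the regret depends on. Each fit below comes with a budget $\beta_l$ for $\|\widehat y-f^*\|^2_{\rm obs}$.

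**Algorithm 1: Top-$k$ IGW with unknown censoring**

1. Set $\widehat\rho=1/\theta$.
2. Begin a *run* with $\widehat y_1\equiv0$. For epochs $l=1,2,\dots$, until $T$ rounds have been played in total:
   - Set $n_l=2^{l-1}$, $L_l=\log\frac{3|\mathcal F|^2T}{n_l\delta}$ and $\gamma_l=\sqrt{D\widehat\rho\, n_l/(10\beta_l)}$.
   - For $n_l$ rounds, compute $p_l(x_t)=\mathsf{IGW}(\widehat y_l(x_t,\cdot),\gamma_l)$, round it as in (2), and display the arms in uniformly random order.
   - Fit $\widehat y_{l+1}\in\mathcal F$ to these rounds.
   - Write $\widehat\Psi(u)=\sum_t\Psi_{p_l(x_t)}(u(x_t,\cdot))$ and test whether
$$\max_{f\in\mathcal F}\big\{\widehat\rho\,\widehat\Psi(f-\widehat y_{l+1})-2\|f-\widehat y_{l+1}\|_{\rm obs}^2\big\}\le2L_l .\tag{3}$$
   - If (3) fails, halve $\widehat\rho$ and begin a new run.

The test takes one ERM call. We use three fits.

**Pairwise fit** ($\beta_l=8L_l+32n_l\epsilon^2$). Two functions are compared only where they disagree most. Let $a_t$ be the smallest index in $\Phi_t$ maximizing $|f(x_t,a)-g(x_t,a)|$, and let
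$$G(f,g)=\sum_{t:\Phi_t\ne\emptyset}\big[(f(x_t,a_t)-r_t(a_t))^2-(g(x_t,a_t)-r_t(a_t))^2\big].$$
Return $\arg\min_{f\in\mathcal F}\max_{g\in\mathcal F}G(f,g)$. In general this requires enumerating $\mathcal F$.

**Gated fit** ($\beta_l=512H^3L_l$, where $H=\lfloor\log_2k\rfloor+1$). Start from $h_t^0=0\in\mathbb R^{\Phi_t}$. At stage $j=0,\dots,H-1$, let $s_j=2^{H-j}$. Form $h_t^j[f]$ from $h_t^j$ by substituting the values of $f(x_t,\cdot)$ on the $\min\{s_j,|\Phi_t|\}$ coordinates where the two differ most, with ties broken by index. Set
$$f_j=\arg\min_{f\in\mathcal F}\sum_t\sum_{a\in\Phi_t}\big(h_t^j[f](a)-r_t(a)\big)^2,\qquad h_t^{j+1}=h_t^j[f_j].$$
Return $\arg\min_{f\in\mathcal F}\sum_t\max_{a\in\Phi_t}(f(x_t,a)-h_t^H(a))^2$. This takes $H+1$ ERM calls.

**Single-label fit** ($\beta_l=8L_l+32n_l\epsilon^2$). Keep one uniformly random element of each nonempty $\Phi_t$ and run ordinary least squares. With this fit we fix $\widehat\rho=D/V_1$ and omit (3).

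### 3.3 Regret of IGW and Matching Lower Bounds

All implicit constants are absolute.

**Theorem 1.** *Suppose Assumption 1 and either Assumption 2 or Assumption 3 hold, and let $\Lambda=\log(2|\mathcal F|/\delta)$. Each of the following holds for Algorithm 1 with probability at least $1-\delta$.*

*(i) With the pairwise fit, $R(T)=O\big(\sqrt{VT\Lambda}+\epsilon T\sqrt V\big)$.*

*(ii) With the gated fit and $\epsilon=0$, $R(T)=O\big(\sqrt{VT\Lambda\log^3(2k)}\big)$, using $O(\log(2k)\log(2T)\log(2V))$ ERM calls.*

*(iii) With the single-label fit, $R(T)=O\big(\sqrt{V_1T\Lambda}+\epsilon T\sqrt{V_1}\big)$, using at most $\log_2(2T)$ least-squares calls.*

*In (i) and (ii) the algorithm is not told $c$, $\mu$, or which feedback assumption holds.*

For $c=1$ and $k\le A/2$, part (iii) recovers the rate of Qin and Zhang (2026). Part (i) is optimal for each position law separately.

**Theorem 2.** *Fix $k,A,T$, a law $\mu$ as in Assumption 3, and an integer $N\ge(10A/m)^2$. There is a class of size $N$ such that every learner, even one that knows $\mu$ and the class, has*
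$$R(T)=\Omega\big(\min\{mT,\sqrt{VT\log N}\}\big)$$
*on some realizable instance, both in expectation and with probability at least $1/32$.*

Part (iii) is nearly optimal for its oracle.

**Theorem 3.** *Fix $k,A,T$ and $\mu$ as in Assumption 3, and let $M=\lceil2S(1)T\rceil$. Let $d\ge1$ be an integer with $M\ge(A/m)^2d\log_2^2(32M)$, and put $N=M^{2d}$. Suppose a learner accesses $\mathcal F$ only through at most $\frac1{16}e^{d/10^4}$ calls to a least-squares oracle. Then on some realizable instance with $|\mathcal F|\le N$,*
$$\mathbb E\,R(T)=\Omega\big(\sqrt{V_1Td}\big)=\Omega\Big(\sqrt{V_1T\log N/\log(2T)}\Big).$$

Taking $d\approx\log^2T$ already permits superpolynomially many calls. The all-or-nothing law transfers both lower bounds to Assumption 2.

The table lists, up to constants, the factor multiplying $T\log|\mathcal F|$ under the square root. In the last row, (1) is applied with $c=1/k$ after shuffling the list.

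| Observed positions | Bound (1) | Least squares, $V_1$ | Minimax, $V$ |
|---|---|---|---|
| All with probability $c$, else none | $k^2D/c$ | $kD/c$ | $(D+m^2)/c$ |
| Each independently with probability $c$ | $k^2D/c$ | $D/c+kD$ | $D/c+m^2$ |
| Only the first | $k^3D$ | $kD$ | $kD$ |

Theorem 1 is proved in Appendices A and B, Theorem 2 in Appendix C, and Theorem 3 in Appendix D. The last proof uses noise that is uncorrelated across groups of arms but takes few distinct values. A small family of decoys can then memorize the noise on $d$ contexts, and on any least-squares query one of them is very likely to do at least as well as $f^*$.

## 4 eXtreme Contextual Bandits and Arm Hierarchy

In the hierarchical model of Sen et al., beam search gives each context a partition of the arms into $Z=O(\log A)$ cells. Every $f(x,\cdot)$ with $f\in\mathcal F$ is constant on each cell.

**Corollary 1.** *In this model, Theorem 1 holds with $A$ replaced by $A'=\min\{A,kZ+1\}$. If $Z>k$ and both the learner and the benchmark use at most one arm per cell, as in the reduced problem of Sen et al., it holds with $A$ replaced by $Z$.*

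The proof is in Appendix E.

## 5 Discussion

In the worst case, further observations in a round stop being useful once there are about $A/m$ of them. With a least-squares oracle this happens after the first. Theorem 3 concerns black-box access, so it does not exclude efficient methods for particular classes. The gated losses and the test (3) are nonconvex in general, and we have not evaluated them empirically. It remains open whether the factors $\log^{3/2}(2k)$ in Theorem 1(ii) and $\sqrt{\log T}$ in Theorem 3 can be removed.

## Appendix A. Top-$k$ Analysis

**Notation.** A *policy* is a map $q:\mathcal X\to\mathcal P$, and $q^*(x)$ is the indicator of $k$ best arms for $f^*(x,\cdot)$. Within a run, write
$$\mathsf R(q)=\mathbb E_x\langle q^*-q,f^*\rangle,\qquad\widehat{\mathsf R}_l(q)=\mathbb E_x\langle p_l-q,\widehat y_l\rangle,$$
$$e_l=\frac{10\beta_l}{\widehat\rho\, n_l},\qquad b_l=\sqrt{De_l}=\frac D{\gamma_l}=\gamma_le_l .$$
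Every epoch that starts has $n_l\le T$, so $L_l\ge\log3$. Hence $L_l\le2L_{l+1}$ and $b_l\le2b_{l+1}$ whenever epoch $l+1$ starts.

We say that the feedback has *hit rate* $\rho$ if, in every round played with marginals $p$,
$$\mathbb P(\Phi_t\cap B\ne\emptyset\mid x_t,\mathcal H_{t-1})\ge\rho\min\{\theta,p(B)\}\quad\text{for all }B\subseteq[A].\tag{4}$$
Taking $B=[A]$ shows that $\rho\le1/\theta$.

Let $\mathcal E$ be the event that, in every completed epoch and for all $f,g\in\mathcal F$,
$$n_l\,\mathbb E_x\Psi_{p_l}(f-f^*)\le2\widehat\Psi(f-f^*)+2\theta L_l,\tag{5}$$
$$\rho\,\widehat\Psi(f-g)\le2\|f-g\|_{\rm obs}^2+2L_l,\tag{6}$$
$$\|\widehat y_{l+1}-f^*\|_{\rm obs}^2\le\beta_l .\tag{7}$$
Lemma 6 shows that $\mathbb P(\mathcal E)\ge1-\delta$.

**Induction hypothesis ($l$):** $\widehat{\mathsf R}_l(q)\le2\mathsf R(q)+20b_l$ for every policy $q$.

**Lemma 1.** *Under Assumption 2 or 3, the feedback has hit rate $D/(4V)$. The single-label feedback has hit rate $D/V_1$.*

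*Proof.* Let $X$ count the elements of $B$ in a uniformly random $s$-subset of $\mathcal A_t$. By (2), $\mathbb EX=z:=sp(B)/k$ and $\mathbb EX(X-1)\le z^2$. Therefore
$$\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge z/(1+z),$$
where the case $z=0$ is trivial.

Under Assumption 2, take $s=k$. The probability in (4) is at least
$$\frac{c\,p(B)}{1+p(B)}\ge\frac c{1+\theta}\min\{\theta,p(B)\},$$
and $c/(1+\theta)=D/V$.

Under Assumption 3, shuffling makes $\Phi_t$ a uniformly random $|J_t|$-subset of $\mathcal A_t$. Also
$$\frac z{1+z}\ge\tfrac12\min\{1,z\}\ge\tfrac12\min\{1/\theta,s/k\}\min\{\theta,p(B)\}.$$
Averaging over $s=|J_t|$ gives hit rate $S(k/\theta)/(2k)$. Since $k/\theta\ge A/(2m)$, this is at least $S(A/m)/(4k)=D/(4V)$.

Finally, arm $a$ is the retained single label with probability at least $cp_a/k$ under Assumption 2, and $S(1)p_a/k$ under Assumption 3. These events are disjoint, so we may sum over $a\in B$. ∎

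**Lemma 2.** *Let $p=\mathsf{IGW}(y,\gamma)$. For all $q\in\mathcal P$ and $u\in\mathbb R^A$,*
$$\langle p-q,y\rangle\ge-D/\gamma,\qquad\langle q-p,u\rangle^2\le\big(5D+\gamma\langle p-q,y\rangle\big)\Psi_p(u).$$

*Proof.* First-order optimality gives $\sum_aq_a/p_a\le A+\gamma\langle p-q,y\rangle$. As $q_a^2\le q_a$,
$$0\le\chi^2:=\sum_a\frac{(q_a-p_a)^2}{p_a}=\sum_a\frac{q_a^2}{p_a}-k\le D+\gamma\langle p-q,y\rangle .$$
This proves the first claim.

Let $\tau^2=\inf\{z\ge0:p(\{a:u_a^2>z\})\le\theta\}$. Splitting the integral at $\tau^2$ gives $\Psi_p(u)=\theta\tau^2+\sum_ap_a(u_a^2-\tau^2)_+$. We also have $\|q-p\|_1=2\sum_a(q_a-p_a)_+\le2m$ and $(|u_a|-\tau)_+^2\le(u_a^2-\tau^2)_+$. Two applications of Cauchy–Schwarz yield
$$|\langle q-p,u\rangle|\le2m\tau+\chi\Big(\sum_ap_a(u_a^2-\tau^2)_+\Big)^{1/2}\le\sqrt{(4m^2/\theta+\chi^2)\Psi_p(u)} .$$
Since $4m^2/\theta=4D$, the second claim follows. ∎

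**Lemma 3.** *On $\mathcal E$, every epoch $l$ of every run satisfies the induction hypothesis and $\mathsf R(p_l)\le27b_l$.*

*Proof.* For $l=1$ we have $\widehat{\mathsf R}_1\equiv0$ and $\mathsf R(p_1)\le m=\sqrt{D\theta}\le b_1$.

Suppose the claim holds for $l$ and the run reaches epoch $l+1$, so that (3) was passed. Put $u=\widehat y_{l+1}-f^*$. Apply (3) with $f=f^*$, together with (5), (7), $\theta\le1/\widehat\rho$ and $L_l\le\beta_l$:
$$n_l\,\mathbb E_x\Psi_{p_l}(u)\le(4\beta_l+6L_l)/\widehat\rho\le n_le_l .$$
By Lemma 2, Cauchy–Schwarz and the induction hypothesis, every policy $q$ satisfies
$$|\mathbb E_x\langle q-p_l,u\rangle|\le\sqrt{b_l(5b_l+\widehat{\mathsf R}_l(q))}\le\sqrt{25b_l^2+2b_l\mathsf R(q)}\le5b_l+\tfrac15\mathsf R(q).$$
Now use this bound for both $q$ and $p_{l+1}$ in the identity
$$\widehat{\mathsf R}_{l+1}(q)=\mathsf R(q)-\mathsf R(p_{l+1})+\mathbb E_x\langle p_{l+1}-p_l,u\rangle-\mathbb E_x\langle q-p_l,u\rangle .$$
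As $10b_l\le20b_{l+1}$, we obtain
$$\widehat{\mathsf R}_{l+1}(q)+\tfrac45\mathsf R(p_{l+1})\le\tfrac65\mathsf R(q)+20b_{l+1}.$$
This implies hypothesis $(l+1)$. For $q=q^*$, Lemma 2 gives $\widehat{\mathsf R}_{l+1}(q^*)\ge-b_{l+1}$, so $\mathsf R(p_{l+1})\le\frac54\cdot21b_{l+1}\le27b_{l+1}$. ∎

*Proof of Theorem 1.* For (i) and (ii), let $\rho=D/(4V)$ and work on $\mathcal E$. By (6), test (3) is passed whenever $\widehat\rho\le\rho$. Thus every run has $\widehat\rho>\rho/2$, and there are $O(\log(2V))$ runs of at most $\log_2(2T)$ epochs each. By Lemma 3, a run incurs regret at most
$$27\sum_ln_lb_l\le27\sqrt{10D/\widehat\rho}\sum_{l:\,n_l\le T}\sqrt{n_l\beta_l}.$$
Since the $n_l$ double, $\sum_ln_l\le2T$ and $\sum_l\sqrt{n_lL_l}=O(\sqrt{T\Lambda})$. Over the runs, $\sqrt{D/\widehat\rho}$ sums geometrically to $O(\sqrt V)$. Substituting $\beta_l$ proves (i) and (ii).

For (iii), replace $\Phi_t$ by the retained label. Then $G(f,g)$ is the difference between the square losses of $f$ and $g$, so the pairwise fit is ordinary least squares. With $\widehat\rho=\rho=D/V_1$, inequality (3) holds on $\mathcal E$ without being tested. The bound for one run applies. ∎

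## Appendix B. Regression Martingale Bounds

Condition on the start of an epoch, and write $n=n_l$, $L=L_l$ and $\xi_t=r_t-\mathbb E[r_t\mid x_t]$. Let $w_t\in\mathbb R^{\Phi_t}$ be a fixed function of $(x_t,\Phi_t)$. Given these and the past, $\langle w_t,\xi_t\rangle$ is centered and lies in an interval of length $\|w_t\|_1$. By Hoeffding's lemma and Markov's inequality, for fixed $\lambda,z>0$, with probability at least $1-e^{-z}$,
$$\sum_t\langle w_t,\xi_t\rangle\le\frac\lambda8\sum_t\|w_t\|_1^2+\frac z\lambda .\tag{8}$$

**Lemma 4.** *The pairwise fit satisfies (7) with probability at least $1-|\mathcal F|e^{-L}$.*

*Proof.* Fix $f$. Let $w_t$ equal $f-f^*$ at the arm $a_t$ used in $G(f,f^*)$, and zero elsewhere. Put $Q=\|f-f^*\|_{\rm obs}^2=\sum_t\|w_t\|_1^2$. Expanding the squares gives
$$G(f,f^*)\ge Q-2\sum_t\langle w_t,\xi_t\rangle-2\epsilon\sqrt{nQ}.$$
Apply (8) with $\lambda=2$ and $z=L$, and use $2\epsilon\sqrt{nQ}\le Q/4+4n\epsilon^2$. After a union bound, all $f$ satisfy
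$$G(f,f^*)\ge\tfrac14\|f-f^*\|_{\rm obs}^2-\Gamma,\qquad\Gamma=L+4n\epsilon^2 .$$
Since $G$ is antisymmetric, $\max_gG(f^*,g)\le\Gamma$. The fit $\widehat y$ therefore has $G(\widehat y,f^*)\le\Gamma$, and so $\|\widehat y-f^*\|_{\rm obs}^2\le8\Gamma$. ∎

**Lemma 5.** *If $\epsilon=0$, the gated fit satisfies (7) with probability at least $1-|\mathcal F|e^{-L}$.*

*Proof.* Let $M_s(v)$ be the average of the $s$ largest values $v_a^2$, padding with zeros if needed. For any $z\ge0$,
$$M_s(v)\le z+s^{-1}\sum_a(v_a^2-z)_+ .\tag{9}$$
Fix a stage $j$ and a round $t$, and put $s=s_j$. On $\Phi_t$, define
$$v=h_t^j-f^*,\qquad v'=h_t^j[f_j]-f^*,\qquad v''=h_t^j[f^*]-f^*.$$
Let $I$ and $I^*$ be the coordinates overwritten by $f_j$ and by $f^*$. These sets have equal size, and $I^*$ holds the largest coordinates of $|v|$. Set
$$X_t=\frac{\|v'\|_2^2-\|v''\|_2^2}s=\frac1s\Big(\sum_Iv_a'^2+\sum_{I^*\setminus I}v_a^2-\sum_{I\setminus I^*}v_a^2\Big)\ge\frac1s\sum_Iv_a'^2 .$$
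Take $z=\max_{a\notin I^*}v_a^2\le M_s(v)$. Then
$$\sum_a(v_a'^2-z)_+\le\sum_Iv_a'^2+\sum_{I^*\setminus I}(v_a^2-z)\le sX_t,$$
so (9) gives
$$M_{s/2}(v')\le M_s(v)+2X_t.\tag{10}$$
For $w_t=(v'-v'')/s$, we have
$$\|w_t\|_1\le\frac1s\Big(\sum_I|v_a'|+\sum_{I\triangle I^*}|v_a|\Big)\le\sqrt{X_t}+2\sqrt{M_s(v)}.\tag{11}$$
At stage $0$ we have $I=I^*=\Phi_t$, so (10) and (11) hold with $M_s(v)$ replaced by $0$. Accordingly set $U_0=0$, and $U_j=\sum_tM_{s_j}(h_t^j-f^*)$ for $j\ge1$.

Once $(f_0,\dots,f_j)$ is fixed, $w_t$ depends only on $(x_t,\Phi_t)$. Apply (8), with $\lambda=1/(8H)$ and confidence parameter $HL$, to every sequence in $\mathcal F$ of length at most $H$. The total failure probability is at most $H(|\mathcal F|e^{-L})^H\le|\mathcal F|e^{-L}$, because $|\mathcal F|e^{-L}\le1/2$.

Outside this failure event, optimality of $f_j$ and (11) give
$$\sum_tX_t\le2\sum_t\langle w_t,\xi_t\rangle\le\frac\lambda2\sum_tX_t+2\lambda U_j+\frac{2HL}\lambda .$$
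Hence $\sum_tX_t\le4\lambda U_j+4HL/\lambda$, and (10) yields $U_{j+1}\le(1+1/H)U_j+64H^2L$. It follows that $U_H\le128H^3L$. Since $s_H=1$, we have $U_H=\|h^H-f^*\|_{\rm obs}^2$. The final projection and the triangle inequality give $\|\widehat y-f^*\|_{\rm obs}^2\le4U_H\le\beta_l$. ∎

**Lemma 6.** *If the feedback has hit rate $\rho$, then $\mathbb P(\mathcal E)\ge1-\delta$.*

*Proof.* Any $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. So for adapted $X_t\in[0,1]$, the sum of their conditional means is at most $2\sum_tX_t+2L$, with probability at least $1-e^{-L}$.

Taking $X_t=\Psi_{p_l(x_t)}((f-f^*)(x_t,\cdot))/\theta$ gives (5). For (6), take $X_t=\max_{a\in\Phi_t}(f-g)(x_t,a)^2$ and include $x_t$ in the conditioning. Integrating (4) over the level sets of $(f-g)^2$ shows that the conditional mean is at least $\rho\Psi_{p_l(x_t)}((f-g)(x_t,\cdot))$.

With Lemmas 4 and 5, an epoch fails with conditional probability at most $3|\mathcal F|^2e^{-L_l}=\delta n_l/T$. Whether an epoch will be completed is known at its start, and completed epochs have total length at most $T$. The expected number of failures is therefore at most $\delta$. ∎

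## Appendix C. Minimax Lower Bound

*Proof of Theorem 2.* First assume $T\ge16\log N$.

**Instances.** Fix $K=\lfloor A/m\rfloor\ge2$ disjoint groups of $m$ arms. Any remaining arms always pay $1/2$. Contexts are uniform on $[K]^N$. The arms of a group share one Bernoulli reward, and groups are independent given the context. Put
$$n=2TS(A/m),\qquad h=\lceil4\max\{n/K,\log N\}\rceil,\qquad\Delta=\tfrac14\sqrt{(\log N)/h}.$$
Under $P_0$ all means are $1/2$. Under $P_i$, for $i\in[N]$, the mean of group $x(i)$ is changed to $1/2+\Delta$ if $k\le A/2$, and to $1/2-\Delta$ otherwise. The class consists of the mean functions of $P_1,\dots,P_N$.

Let $C_t$ be $\mathcal A_t$ in the first case and its complement in the second, so $|C_t|=m$. Under $P_i$, round $t$ costs $\Delta$ for each element of $C_t$ outside group $x_t(i)$. Let $g_t$ be the group of a uniformly random element of $C_t$, with $g_t=1$ if it has none. Put $Y_i=\#\{t:g_t=x_t(i)\}$. Then
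$$\mathbb E_iR(T)\ge m\Delta\,\mathbb E_i(T-Y_i).\tag{12}$$

Let $s_t=\min\{|J_t|,K\}$. By Markov's inequality, $\sum_ts_t\le n$ with probability at least $1/2$. Condition on any such $J_1,\dots,J_T$. Let $X_i$ count the rounds in which group $x_t(i)$ is observed, and let $E_i=\{X_i\ge h\}\cup\{Y_i\ge3T/4\}$.

**Few of the events $E_i$ occur.** The groups observed in round $t$ lie in a set $O_t\subseteq[K]$ of size $s_t$. There are at most $K^n\le e^{hK\log(K)/4}$ sequences of such sets. For a fixed sequence, the counts $\#\{t:x_t(i)\in O_t\}$ are independent across $i$. Each is a sum of independent indicators with mean at most $h/4$, so it reaches $h$ with probability at most $e^{-h+(e-1)h/4}\le e^{-h/2}$. Hence the probability that at least $u=\lceil K\log K\rceil+1$ indices have $X_i\ge h$ is at most
$$e^{hK\log(K)/4}N^ue^{-uh/2}\le e^{-h/4}\le1/N .$$
Similarly, there are $K^T$ sequences $(g_t)$. For a fixed one, Hoeffding's inequality gives $\mathbb P(Y_i\ge3T/4)\le e^{-T/8}$, independently across $i$. The probability that at least $u'=\lceil16\log K\rceil+1$ indices have $Y_i\ge3T/4$ is thus at most $K^TN^{u'}e^{-u'T/8}\le e^{-T/16}\le1/N$. Since $N\ge100K^2$,
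$$\frac1N\sum_iP_0(E_i)\le\frac{K\log K+16\log K+4}N\le\frac{7K^{3/2}}N\le\frac{N^{-1/4}}4.$$

**Change of measure.** Stop when group $x_t(i)$ has been observed $h$ times, or at time $T$ if this never happens. The stopped transcript determines $E_i$. Its likelihood ratio $Z_i=dP_i/dP_0$ is a product of at most $h$ factors $1\pm2\Delta$, each with conditional second moment $1+4\Delta^2$ under $P_0$. So $\mathbb E_0Z_i^2\le(1+4\Delta^2)^h\le N^{1/4}$. By Cauchy–Schwarz and Jensen,
$$\frac1N\sum_iP_i(E_i)\le\Big(N^{1/4}\cdot\frac1N\sum_iP_0(E_i)\Big)^{1/2}\le\frac12.$$
Removing the conditioning and using (12), some $i$ has $\mathbb E_iR(T)\ge m\Delta T/16$. Since $m^2K\ge kD/2$, this is $\Omega(\min\{mT,\sqrt{VT\log N}\})$.

If $T<16\log N$, choose a multiple $T'$ of $T$ in $[16\log N,32\log N]$, and apply the above to the learner restarted every $T$ rounds. As $S(A/m)\le2K$, the gap $\Delta$ for horizon $T'$ is bounded below by an absolute constant. Dividing by $T'/T$ again gives $\mathbb E_iR(T)\ge m\Delta T/16$, which is now $\Omega(mT)$.

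In both cases $0\le R(T)\le m\Delta T$, so $P_i(R(T)\ge m\Delta T/32)\ge1/32$. ∎

## Appendix D. Lower Bound for Least-Squares Oracles

**Instances.** Let $K\geq 2$ be the largest power of two not exceeding $A/m$, and fix $K$ disjoint groups of $m$ arms. A vector $v\in[-1,1]^K$ represents the values $(1+v_j)/2$ on group $j$ and $1/2$ on any remaining arms. Contexts are uniform on $[M]$, so a function is a family $(v_x)_{x\in[M]}$.

Let $\mathsf W$ consist of the rows of the $K\times K$ Sylvester–Hadamard matrix and their negatives. This set is closed under coordinatewise products. A uniform $h\in\mathsf W$ has $\mathbb Eh=0$ and $\mathbb Ehh^\top=I$.

Let $\Delta$ be the largest power of two not exceeding $\frac1{200}\sqrt{Kd/M}$. Put $\ell=\log_2(32M)$ and $\nu=\Delta^2/K$. By this choice and the hypothesis on $M$,
$$\ell\Delta\sqrt K\le1/200,\qquad\nu M\le d/40000.\tag{13}$$

Independently for each $x$, draw $v_x^*$ uniformly from $\{\pm\Delta e_j:j\in[K]\}$. At context $x$, the reward vector is represented by $h\in\mathsf W$ with probability $(1+\langle v_x^*,h\rangle)/(2K)$. Its mean is $v_x^*$, so $f^*=(v_x^*)_x$ is the mean reward function.

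Let
$$\mathcal V=\{0\}\cup\big\{\tau h,\ \pm\tau e_j:\ h\in\mathsf W,\ j\in[K],\ \tau\in\{1,\tfrac12,\tfrac14,\dots,\Delta^2\}\big\}.$$
A *decoy* is a function with every $v_x\in\mathcal V$ and at most $d$ nonzero $v_x$. The class $\mathcal F$ consists of all decoys, in a fixed order, followed by $f^*$. The hypothesis $M\ge K^2\ell^2$ forces $\ell\ge14$, so there are at most $2\ell$ amplitudes $\tau$. Thus $|\mathcal V|\le1+8K\ell\le1+8\sqrt M<M$, and $|\mathcal F|\le(M|\mathcal V|)^d+1\le N$.

Every least-squares query is equivalent to maximizing a score
$$\sum_x\psi_x(v_x),\qquad\psi_x(v)=\langle\alpha_x,v\rangle-\sum_jw_{xj}v_j^2,\qquad w_{xj}\ge0 .$$

**Lemma 7.** *Condition on $n_x$ observed reward vectors at each context $x$, where $\max_xn_x\le\ell$ and $\sum_xn_x^2\le24M$. For any fixed query, the posterior probability that $f^*$ scores strictly more than every decoy is at most $e^{-d/10^4}$.*

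*Proof.* The $v_x^*$ are independent under the posterior. Fix $x$, drop it from the notation, and let $h^1,\dots,h^n$ be its observations. Then
$$\mathbb P(v^*=s\Delta e_j)=\frac1{2KZ}\prod_{i=1}^n(1+s\Delta h_j^i),\qquad s=\pm1,$$
where $Z$ is a normalizer. By (13), the product and $Z$ both lie in $[0.99,1.01]$. Each probability is therefore within a factor $2$ of $1/(2K)$.

For $\alpha\in\mathbb R^K$, let $\eta(\alpha)=\max_{h\in\mathsf W}\langle\alpha,h\rangle$, so $\|\alpha\|_2\le\eta(\alpha)\le\sqrt K\|\alpha\|_2$. Expanding the product and using closure of $\mathsf W$,
$$\mathbb E\langle\alpha,v^*\rangle=\frac\Delta{KZ}\sum_{I\subseteq[n],\,|I|\text{ odd}}\Delta^{|I|}\Big\langle\alpha,\prod_{i\in I}h^i\Big\rangle\le2n\nu\,\eta(\alpha).\tag{14}$$

Let $\psi_x^+=\max_{\mathcal V}\psi_x\ge0$, and let $U$ be a set of $d$ contexts with the largest $\psi_x^+$. The best decoy scores $\sum_{x\in U}\psi_x^+$, and $\psi_x(v_x^*)\le\psi_x^+$ always. If $\min_U\psi_x^+=0$, then $f^*$ cannot score more. Otherwise, rescale the query so that $\min_U\psi_x^+=1$. Put $\lambda=1/576$.

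**Contexts in $U$.** With probability at least $1/4$ we have $\langle\alpha,v^*\rangle\le0$, and then $\psi(v^*)\le0$. Hence
$$\mathbb Ee^{\lambda(\psi(v^*)-\psi^+)}\le1-\tfrac14(1-e^{-\lambda})\le e^{-\lambda/8}.\tag{15}$$

**Contexts outside $U$.** Here $\psi\le1$ on $\mathcal V$. We use the following fact. Suppose $0\le w\le6K/\Delta^2$ and $\tau a-\tau^2w\le1$ for all amplitudes $\tau$. Then
$$a\le3\sqrt{1+w}.\tag{16}$$
Indeed, by (13) some amplitude has $\tau\sqrt{1+w}\in(\frac12,1]$, and $a\le1/\tau+\tau w$.

Call $j$ *heavy* if $\Delta^2w_j>6$, and write $\bar w=\sum_jw_j$. If no coordinate is heavy, apply (16) to the vectors $\tau h$. This gives $\|\alpha\|_2\le\eta(\alpha)\le3\sqrt{1+\bar w}$, and therefore
$$\max_j\Delta^2w_j\le6,\qquad\|\alpha\|_2^2\le18(1+\bar w),\qquad2n\,\eta(\alpha)\le\frac{1+\bar w}8+72n^2 .\tag{17}$$

Suppose instead that some coordinate is heavy. For each heavy $j$, the bound $\psi(\pm\frac\Delta2e_j)\le1$ implies $\psi(\pm\Delta e_j)\le2-\Delta^2w_j/2\le-1$. Replace every heavy pair $(\alpha_j,w_j)$ by $(0,\Delta^{-2})$. This can only increase $\psi(v^*)$, and it preserves $\psi(v^*)\le1$. Applying (16) to $\pm\tau e_j$ for the other coordinates, we now have $\alpha_j^2\le9(1+w_j)$ for all $j$. Also $\bar w\ge\Delta^{-2}\ge K$. Thus $\|\alpha\|_2^2\le18\bar w$, and by (13),
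$$2n\,\eta(\alpha)\le2n\sqrt{18K\bar w}\le2n\Delta\sqrt{18K}\,\bar w\le\bar w/8 .$$
So (17) holds for the modified coefficients.

In either case, write $\psi(v^*)=Y-Y'$ with $Y=\langle\alpha,v^*\rangle$ and $0\le Y'\le6$. The posterior bounds give $\mathbb EY^2\le2\nu\|\alpha\|_2^2$ and $\mathbb EY'\ge\nu\bar w/2$. Hence $\mathbb E\psi(v^*)^2\le72\nu(1+\bar w)+12\,\mathbb EY'$. Using (14), (17) and $e^z\le1+z+z^2$ for $z\le1$,
$$\begin{aligned}\mathbb Ee^{\lambda\psi(v^*)}&\le1+\lambda\nu\Big[\frac{1+\bar w}8+72n^2+72\lambda(1+\bar w)-\frac{1-12\lambda}2\bar w\Big]\\&\le1+\lambda\nu\big(\tfrac14+72n^2\big).\end{aligned}\tag{18}$$

Multiply (15) and (18) over the contexts and apply Markov's inequality. By (13), the probability in question is at most
$$\exp(-\lambda d/8+1729\lambda\nu M)\le e^{-\lambda d/16}\le e^{-d/10^4}.\qquad∎$$

*Proof of Theorem 3.* Reveal the whole reward vector whenever $J_t\ne\emptyset$, which only gives the learner more information. Consider a *simulated* game, coupled with the real one, in which the oracle searches only the decoys. Its answers carry no further information about $f^*$.

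The number $n_x$ of observations at $x$ over all $T$ rounds is binomial with mean at most $1/2$. So $\mathbb En_x^2\le3/4$ and $\mathbb P(n_x\ge i)\le2^{-i}$. Each of the two count conditions in Lemma 7 therefore fails with probability at most $1/32$. The counts are independent of $f^*$, and if the conditions hold at time $T$, they hold at all earlier times.

Now apply Lemma 7 to each query of the simulated game, conditionally on the information available when it is made. The two games coincide unless $f^*$ strictly beats every decoy on some query. By the bound on the number of calls, they differ with probability at most $1/16+1/16=1/8$.

In each round, with probability at least $1/2$, no reward has yet been observed at $x_t$. In the simulated game the displayed list is then independent of $v_{x_t}^*$, so its expected reward is $k/2$. An optimal list contains the special group when its sign is positive and avoids it otherwise, earning $k/2+m\Delta/4$ in expectation. The simulated game thus has expected regret at least $m\Delta T/8$.

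Each round costs at most $m\Delta/2$. Averaged over $f^*$, the expected regret of the real game is therefore at least
$$\frac{m\Delta T}8-\frac18\cdot\frac{m\Delta T}2=\frac{m\Delta T}{16}.$$
Some $f^*$ attains this average. Finally, $\Delta\ge\frac1{400}\sqrt{Kd/M}$, $m^2K\ge kD/2$ and $M\le4S(1)T$ give $m\Delta T=\Omega(\sqrt{V_1Td})$. The second form follows from $d=\log N/(2\log M)$ and $M\le2T$. ∎

## Appendix E. Reduction for Arm Hierarchies

*Proof of Corollary 1.* For each context, fix an ordered set of $A'$ arms containing at least $\min\{k,|B|\}$ arms from each cell $B$. Since $f^*(x,\cdot)$ is constant on cells, this set contains an optimal list. Restricting to it gives an $A'$-armed instance with the same benchmark, the same assumptions, and at most $|\mathcal F|$ functions. Theorem 1 applies to this instance. For the second statement, keep one arm from each cell. ∎
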